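# Algorithms and lower bounds for the economic lot-sizing problem with constant capacities and convex holding costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Hoesel and Wagelmans solve the lot-sizing problem with $T$ periods, constant capacity $C$, concave production costs and linear holding costs in $O(T^3)$ time. We allow convex holding costs, including backlogging and inventory bounds, provided that one of the two cost types is piecewise linear. For arbitrary concave production costs and piecewise linear convex holding costs with $B$ pieces in total, we give an $O(TB\alpha(B)+B\log B)$ algorithm, where $\alpha$ is the inverse Ackermann function. For set-up plus linear production costs, we obtain $O(T^3\log T)$ time if the holding costs are convex quadratic, and $O(T^4\log(TC))$ time if they are arbitrary convex functions and all quantities are integral. Both results extend to piecewise linear concave production costs. When the unrestricted cost functions can only be evaluated, the first and third bounds are optimal up to logarithmic factors.

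**Key words:** Economic lot-sizing, convex holding costs, complexity.

**AMS Subject classification:** 90B.

## 1 Introduction

The capacitated economic lot-sizing problem asks how much of one item to produce in each of $T$ periods, so that known demands are met at minimum cost. Production in a period is limited by a capacity. Its cost is a concave function of the quantity, usually including a set-up cost. Each period also incurs a holding cost, which depends on the closing inventory. The horizon starts and ends without inventory.

With general capacities the problem is NP-hard (Florian et al. [3]). For constant capacities and concave holding costs, Florian and Klein [2] gave an $O(T^4)$ algorithm. Van Hoesel and Wagelmans [13] obtained $O(T^3)$ for linear holding costs, and remarked that their method appears to depend on this linearity. Van Vyve [15] obtained $O(T^3)$ for a model with constant batches and backlogging.

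Building on Swoveland [11], Koca et al. [7] treated piecewise concave costs with a fixed number of breakpoints common to all periods. The best bounds we know for that model are due to Papadopoulos [9]. For constant capacities they are $O(T^3\alpha(T))$ deterministic time and $O(T^3)$ expected time. Mehiri et al. [8] explain several polynomial cases by a grid of cumulative production levels that is generated by the demands and capacities.

Convex holding costs arise when additional storage becomes more expensive, when deviations from a target stock are penalized, and as expected holding and shortage costs of a plan that is fixed before demand is observed. If they are strictly convex, the optimal production levels depend on the costs and need not lie on such a grid. For general holding costs there is a pseudo-polynomial algorithm (Shaw and Wagelmans [10]), and for monotone costs there are approximation schemes (Van Hoesel and Wagelmans [14]). We know of no exact polynomial algorithm for constant capacities with set-up costs and convex quadratic holding costs.

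In this paper we replace linearity of the holding costs by convexity, in the three models of Table 1. There $P$ and $B$ are the total numbers of pieces of the production and holding cost functions. Set-up plus linear production costs have $P=T$.

*Table 1: Results for constant capacity $C$*

| Model | Concave production costs | Convex holding costs | Running time | Evaluations needed |
|---|---|---|---|---|
| 1 | arbitrary | piecewise linear | $O(TB\alpha(B)+B\log B)$ | $\Omega(TB)$ |
| 2 | piecewise linear | piecewise quadratic | $O(T^2B+P^2T\log(PB))$ | |
| 3 | piecewise linear | arbitrary (integral quantities) | $O(P^2T^2\log(PC))$ | $\Omega(P^2T^2)$ |

Model 1 contains the model of [13]. With a bounded number of pieces per period, it is solved almost a factor $T$ faster than in [13] and [9], and the breakpoints may differ between periods. Unlike [2] and [9], we do not treat concave holding costs. Models 2 and 3 admit strictly convex holding costs. Some restriction on the costs is necessary: if both types are arbitrary, then $\Omega(TC)$ evaluations are needed for integral quantities.

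Section 2 defines the models. Section 3 derives the structure of optimal plans, and Section 4 describes the algorithms. The lower bounds are proved in Section 5, and Section 6 concludes.

## 2 Preliminaries

For each period $t\in\{1,\dots,T\}$ we write:

- $d_t$: the demand, with $D_t=d_1+\dots+d_t$;
- $x_t\in[0,C]$: the production, with $X_t=x_1+\dots+x_t$ and $X_0=0$;
- $I_t=X_t-D_t$: the closing inventory;
- $J_t$: a closed interval in which $I_t$ must lie, with $J_T=\{0\}$;
- $p_t$: the production cost including any set-up cost, concave on $[0,C]$, with $p_t(0)=0$;
- $h_t$: the holding cost, convex and continuous on $J_t$.

Negative inventory represents backlog. Costs may have either sign. We call $p_t$ *piecewise linear* if it is given by a list of lines, its pieces, such that

$$p_t(x)=\min_i\,(f_{ti}+q_{ti}x)\quad(0<x\le C),\qquad f_{ti}\ge 0 .$$

The three models are as follows.

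**Model 1.** The $h_t$ are given piecewise linear functions. The $p_t$ can only be evaluated.

**Model 2.** The $p_t$ are piecewise linear. The $h_t$ are given piecewise polynomials of degree at most two.

**Model 3.** The $p_t$ are piecewise linear. The capacity, the demands, the finite endpoints of the $J_t$ and the production quantities are integers. The $h_t$ are convex on the integers of $J_t$ and can only be evaluated. We extend them to $J_t$ by linear interpolation.

Every function counts for at least one piece, so $P,B\ge T$. An arithmetic operation, a comparison, rounding down and an evaluation of a cost function each take unit time. In Model 2 we also allow square roots. To *solve* an instance means to find an optimal plan and its cost.

Put $H_t(X)=h_t(X-D_t)$ if $X-D_t\in J_t$, and $H_t(X)=\infty$ otherwise. Let $H_0$ be zero at $0$ and infinite elsewhere. The problem is to minimize

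$$\sum_{t=1}^T p_t(X_t-X_{t-1})+\sum_{t=0}^T H_t(X_t)\qquad\text{subject to } 0\le X_t-X_{t-1}\le C .$$

The values of $X_t$ that can be reached from $X_0=0$ form an interval. These intervals can be computed in $O(T)$ time, so we assume feasibility. A concave function on $[0,C]$ is lower semicontinuous. Hence the optimal plans form a nonempty compact set.

We repeatedly use the following property of a convex function $H$. If $u'$ and $v'$ lie between $u$ and $v$, and $u'+v'=u+v$, then

$$H(u')+H(v')\le H(u)+H(v).\tag{1}$$

If $X=r+kC$ with $0\le r<C$ and $k$ integral, then $r$ is the *residue* and $k$ the *level* of $X$. Period $t$ is *fractional* if $0<x_t<C$. A *run* is a sequence $X_s,\dots,X_t$ whose successive differences are $0$ or $C$, so all its members have the same residue. Cutting a plan between $X_{t-1}$ and $X_t$ for every fractional period $t$ divides it into *maximal runs*.

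**Example.** Let $T=2$, $C=3$, $d=(0,3)$, $p_1(x)=x$, $p_2(x)=3x$ and $h_1(I)=\gamma I^2$ with $\gamma>1/3$. The unique optimal plan has $x_1=1/\gamma$. Both periods are fractional, although the inventory between them is positive. Thus the fractional production property used in [2] and [13] fails, and the optimal residue varies continuously with the costs.

## 3 Structure of optimal plans

### 3.1 Reduction to five levels

Let $c_t=p_t(C)/C$ and $g_t(x)=p_t(x)-c_tx$. The function $g_t$ is concave and vanishes at $0$ and $C$, so it is nonnegative. The cost of a plan is $R(X)+\sum_t g_t(x_t)$, where

$$R(X)=\sum_t c_tx_t+\sum_t H_t(X_t).$$

The *relaxation* is the problem of minimizing the convex function $R$ over all feasible real plans. Let $Z$ be an optimal solution of it, with production quantities $z_t$.

We show that some optimal plan is close to $Z$. Proximity arguments are standard in separable convex optimization (cf. Hochbaum and Shanthikumar [4]). Here we need a bound that is independent of $T$ and holds in the presence of the concave terms $g_t$.

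**Lemma 1** *Let $U$ be a set of periods, with quantities $x_t\in[0,C]$.*

*(a) If $\sum_{t\in U}x_t\ge C$, then these quantities can be decreased within $[0,C]$, by exactly $C$ in total, without increasing $\sum_{t\in U}g_t(x_t)$.*

*(b) If $\sum_{t\in U}(C-x_t)\ge C$, then they can be increased in the same manner.*

*If $C$ and the quantities are integers, they remain so.*

**Proof.** For (a), take an inclusion-minimal set $S\subseteq U$ with $\sum_{t\in S}x_t\ge C$, and write this sum as $C+\rho$. By minimality, $\rho<x_t$ for all $t\in S$. If $S=\{t\}$, then $x_t=C$ and we replace it by $0$.

Now let $|S|\ge2$. Concavity on $[\rho,C]$ gives

$$g_t(x_t)\ge\frac{C-x_t}{C-\rho}\,g_t(\rho)\qquad(t\in S).$$

The coefficients are nonnegative and sum to $((|S|-1)C-\rho)/(C-\rho)\ge1$. Therefore $\sum_{t\in S}g_t(x_t)\ge\min_{t\in S}g_t(\rho)$. Produce $\rho$ in a period that attains this minimum, and nothing in the other periods of $S$.

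Part (b) follows by applying (a) to the quantities $C-x_t$ and the functions $x\mapsto g_t(C-x)$. □

**Lemma 2** *Some optimal plan satisfies $|X_t-Z_t|<2C$ for all $t$.*

**Proof.** Choose an optimal plan $X$ that minimizes $\sum_t|E_t|$, where $E_t=X_t-Z_t$. Note that $E_0=E_T=0$. Suppose that $E_\tau\ge2C$. Let $a$ be the last index before $\tau$ with $E_a<C$, and $b$ the first index after $\tau$ with $E_b<C$. Put

$$U=\{t: a<t\le\tau,\ x_t>z_t\},\qquad V=\{t:\tau<t\le b,\ x_t<z_t\}.$$

Then

$$\sum_{t\in U}x_t\ge E_\tau-E_a>C,\qquad \sum_{t\in V}(C-x_t)\ge E_\tau-E_b>C .$$

Use Lemma 1 to decrease production in $U$ by $C$ and to increase production in $V$ by $C$. This does not increase $\sum_t g_t$. Write the new plan as $X-\delta$. We have $0\le\delta_t\le C\le E_t$ for $a<t<b$, $\delta_t=0$ for all other $t$, and $\delta_\tau=C$. Each $X_t-\delta_t$ lies between $X_t$ and $Z_t$, so the new plan is feasible. It is also strictly closer to $Z$.

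For small $\varepsilon\in(0,1)$ the plan $Z+\varepsilon\delta$ is feasible for the relaxation. Indeed, its cumulative quantities lie between those of $Z$ and $X$. Its production exceeds $z_t$ only in $U$, where $z_t<C$, and falls below $z_t$ only in $V$, where $z_t>0$. By convexity and (1),

$$H_t(Z_t+\varepsilon\delta_t)-H_t(Z_t)\le\varepsilon\,[H_t(Z_t+\delta_t)-H_t(Z_t)]\le\varepsilon\,[H_t(X_t)-H_t(X_t-\delta_t)].$$

The linear terms of $R$ satisfy the corresponding relation with equality. Hence

$$0\le R(Z+\varepsilon\delta)-R(Z)\le\varepsilon\,[R(X)-R(X-\delta)].$$

So $X-\delta$ is optimal, which contradicts the choice of $X$.

If $E_\tau\le-2C$, define $a$ and $b$ with respect to $-E$. Increase production by $C$ in the periods of $(a,\tau]$ with $x_t<z_t$, and decrease it by $C$ in the periods of $(\tau,b]$ with $x_t>z_t$. The same argument applies, now with $\delta\le0$. □

From now on we set $H_t=\infty$ outside $[Z_t-2C,Z_t+2C]$. This preserves convexity and the optimal value, and it does not increase the number of pieces. The levels that occur in the domain of $H_t$ now form a set $K_t$ of at most five consecutive integers. It remains to find the residues.

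### 3.2 Piecewise linear holding costs

In Model 1 we can use the classical extreme point argument (cf. [2], [11]). The endpoints of the domain of $H_t$ count as breakpoints.

**Lemma 3** *In Model 1 there is an optimal plan in which every $X_t$ has the same residue as a breakpoint of one of $H_0,\dots,H_T$.*

**Proof.** Take an optimal plan, and confine each $X_t$ to a linear piece of $H_t$ that contains it. The resulting feasible set is a polytope on which the objective is concave, so one of its vertices is optimal. Every maximal run of this vertex contains an $X_t$ that is a breakpoint of $H_t$. Otherwise the run would contain neither $X_0$ nor $X_T$, and it could be shifted slightly in both directions within the polytope. □

### 3.3 Piecewise linear production costs

We turn to Models 2 and 3. In Model 3, residues, shifts and intervals are understood to consist of integers.

A *type* is a tuple $(s,t,k,l)$ with $0\le s\le t\le T$, $k\in K_s$ and $l\in K_t$. There are $O(T^2)$ types. A *pattern* of this type is a vector $N=(N_s,\dots,N_t)$ with

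$$N_s=k,\qquad N_t=l,\qquad N_\tau\in K_\tau,\qquad N_\tau-N_{\tau-1}\in\{0,1\}.$$

The run $X_\tau=r+N_\tau C$ has cost

$$Q_N(r)=\sum_{\tau=s}^tH_\tau(r+N_\tau C)+\sum_{\tau=s+1}^tp_\tau(C)\,(N_\tau-N_{\tau-1}),$$

which is a convex function of $r$. For a fixed type, a residue $r$ is *feasible* if some $Q_N(r)$ is finite. A pattern that minimizes $Q_N(r)$ is then *optimal for $r$*.

A type may have exponentially many patterns, but only a few are needed. The proof uses the lattice argument of Topkis [12].

**Lemma 4** *Fix a type. Every feasible residue $r$ has a componentwise least optimal pattern $N(r)$. If $r\le r'$ are feasible, then $N(r')\le N(r)$. The map $N(\cdot)$ takes at most $4T+1$ values, each on an interval.*

**Proof.** Let $r\le r'$, let $N$ be optimal for $r$, and let $N'$ be optimal for $r'$. The componentwise maximum $N\vee N'$ and minimum $N\wedge N'$ are patterns of the same type. We claim that

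$$Q_{N\vee N'}(r)+Q_{N\wedge N'}(r')\le Q_N(r)+Q_{N'}(r').$$

The production terms are linear in the pattern, so they contribute equally to both sides. The same is true of the holding terms with $N_\tau\ge N'_\tau$. If $N_\tau<N'_\tau$, then $r+N'_\tau C$ and $r'+N_\tau C$ lie between $r+N_\tau C$ and $r'+N'_\tau C$, and (1) applies. This proves the claim.

It follows that $N\wedge N'$ is optimal for $r'$. Taking $r=r'$ shows that a least optimal pattern exists. Taking $N=N(r)$ and $N'=N(r')$ gives $N(r')\le N(r)$.

The first coordinate is fixed, and each of the others decreases at most four times. So there are at most $4T+1$ values. Finally, let $N(r)=N(r')=N$. By convexity $Q_N$ is finite between $r$ and $r'$. All these residues are therefore feasible, and by monotonicity their least optimal pattern is $N$. □

The *table* of a type is the ordered list of the pairs $(A,N)$, where $A$ is the interval on which $N(\cdot)$ equals $N$.

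**Candidate runs.** Give the dummy periods $0$ and $T+1$ the single slope $0$. Consider a type $(s,t,k,l)$, an entry $(A,N)$ of its table, a slope $q$ of period $s$ and a slope $q'$ of period $t+1$. Let $r$ be the least minimizer of

$$Q_N(r)+(q-q')\,r\tag{2}$$

over the closure of $A$. We call the run $(r+N_\tau C)_{\tau=s}^t$ a *candidate*. Its cost $Q_N(r)$ is finite, because the domains of the $H_\tau$ are closed. By Lemma 4 there are $O(P^2T)$ candidates.

**Lemma 5** *In Models 2 and 3 there is an optimal plan all of whose maximal runs are candidates.*

**Proof.** Choose an optimal plan that minimizes $\sum_\tau X_\tau$. Consider a maximal run $X_s,\dots,X_t$, with residue $r$ and pattern $N$. Replacing $N$ by another pattern of the same type leaves $X_s$, $X_t$ and the rest of the plan unchanged. Thus $N$ is optimal for $r$, and $N=N(r)$ by the choice of the plan. So the table has an entry $(A,N)$ with $r\in A$.

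If $s=0$ or $t=T$, then $Q_N$ is finite only at $r$, and the run is a candidate.

Otherwise periods $s$ and $t+1$ are fractional. Let $q$ and $q'$ be the slopes of lines that attain $p_s(x_s)$ and $p_{t+1}(x_{t+1})$, and let $\varphi$ denote the function (2). Shift the run by $\delta$, where $|\delta|$ is small in Model 2 and $\delta=\pm1$ in Model 3. The quantities $x_s+\delta$ and $x_{t+1}-\delta$ stay in $[0,C]$. Each line bounds its production cost from above on $[0,C]$, so the cost increases by at most $\varphi(r+\delta)-\varphi(r)$.

By optimality this difference is nonnegative. For $\delta<0$ it is positive, since otherwise we would obtain an optimal plan with smaller $\sum_\tau X_\tau$. As $\varphi$ is convex, $r$ is its least global minimizer. In particular, $r$ is its least minimizer over the closure of $A$. □

## 4 Global algorithm

The algorithm has three phases.

**Phase 1:** Solve the relaxation and restrict the domains as in Section 3.1.

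**Phase 2:** List the residues of Lemma 3 (Model 1), or the candidate runs and their costs (Models 2 and 3).

**Phase 3:** Find the cheapest plan that can be assembled from these, by dynamic programming.

### 4.1 Implementation of Phase 1

Put $V_0=H_0$ and

$$V_t(X)=H_t(X)+c_tX+\min_{X-C\le Y\le X}\,[V_{t-1}(Y)-c_tY].$$

These functions are convex. Let $a_t$ minimize $V_{t-1}(Y)-c_tY$ over all $Y$. The minimum in the recursion is then attained at the point of $[X-C,X]$ nearest to $a_t$. Once the $a_t$ are known, this rule recovers $Z$ backwards from $Z_T=D_T$.

The graph of $V_t$ arises from that of $V_{t-1}$ by inserting at $a_t$ a segment of width $C$ and slope $c_t$, and then adding $H_t$. In Models 1 and 2, each $V_t$ therefore has $O(B)$ pieces, and Phase 1 takes $O(TB)$ time.

In Model 3, each $V_t$ is by induction piecewise linear with integral breakpoints. We choose the $a_t$ integral, so that $Z$ is integral. The domain of $V_t$ is a known subinterval of $[0,TC]$. Given $a_1,\dots,a_t$, the backward rule evaluates $V_t$ at one point in $O(T)$ time. We find $a_{t+1}$ by bisection on first differences. Phase 1 then takes $O(T^2\log(TC))$ time.

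### 4.2 Implementation of Phase 2

In Model 1 we sort the $O(B)$ residues of the breakpoints, in $O(B\log B)$ time.

In Models 2 and 3 we compute the tables for fixed $s$ and $k$ in order of increasing $t$. For $t=s$ there is a single pattern if $l=k$, and none otherwise.

Let $t>s$. Let $W_0(r)$ be the optimal cost for the type $(s,t-1,k,l)$, and let $W_1(r)$ be $p_t(C)$ plus the optimal cost for $(s,t-1,k,l-1)$. Unavailable levels have infinite cost. The optimal cost for $(s,t,k,l)$ is

$$H_t(r+lC)+\min\{W_0(r),W_1(r)\}.$$

For feasible $r$, the least optimal pattern has $N_{t-1}=l-1$ if and only if $W_1(r)\le W_0(r)$. In either case, its part up to $t-1$ is the least optimal pattern of the corresponding shorter type. By Lemma 4, the feasible residues with $W_1(r)\le W_0(r)$ all lie above the other feasible residues.

The new table is therefore obtained as follows.

1. Find the threshold between these two sets, and the side to which the threshold itself belongs.
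2. Take the first table below the threshold and the second table above it.
3. Discard the residues with $H_t(r+lC)=\infty$, and append $l$ to the patterns.

A pattern is stored as a pointer to the entry that it extends.

*Model 2.* With each entry $(A,N)$ we store $Q_N$ on $A$ as a list of quadratic pieces. The intervals $A$ are disjoint, and every breakpoint inside one of them is the residue of a breakpoint of some $H_\tau$. A whole table thus has $O(B)$ pieces. To find the threshold, we merge the two lists and solve one quadratic inequality on each common piece. Adding $H_t(r+lC)$ is one more merge. Each table takes $O(B)$ time.

Since (2) is convex, a candidate and its cost are found in $O(\log B)$ time by bisection over the pieces of its entry. In total, Phase 2 takes $O(T^2B+P^2T\log B)$ time.

*Model 3.* One value $Q_N(r)$ is computed in $O(T)$ time. Merging the two tables gives $O(T)$ intervals, on each of which both patterns, where they exist, are fixed. Bisection in each of these intervals finds the threshold in $O(T^2\log(2C))$ time per table. A candidate takes $O(T\log(2C))$ time, by bisection on the first differences of (2). As $P\ge T$, Phase 2 takes $O(P^2T^2\log(2C))$ time.

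### 4.3 Implementation of Phase 3

Dynamic programming over cumulative production levels is used by Kırca [5] and in [8]. Matrix searching was applied to lot-sizing by Aggarwal and Park [1], and to capacitated transitions of the following kind by Papadopoulos [9].

We use this theorem of Klawe and Kleitman [6]. Suppose that $w$ can be evaluated in constant time and satisfies

$$w(i,j)+w(i',j')\ge w(i,j')+w(i',j)\qquad(i\le i'<j\le j').$$

Then, for given $F_1,\dots,F_n$, all values $\min_{i<j}[F_i+w(i,j)]$ and their minimizers can be computed in $O(n\alpha(n))$ time.

**Lemma 6** *Let values $F(Y)$ be given at some points $Y$ of the domain of $H_{t-1}$, and let some points $X$ of the domain of $H_t$ be given. Suppose that their residues belong to a sorted list $r_1<\dots<r_n$. Then all values*

$$G(X)=\min\{F(Y)+p_t(X-Y):0\le X-Y\le C\}$$

*can be computed in $O(n\alpha(n))$ time.*

**Proof.** Treat each of the at most five levels $k$ of $Y$ separately, and write $F_i=F(r_i+kC)$. Missing values are replaced by a symbolic large constant. The level of $X$ must be $k$ or $k+1$. If $X$ has residue $r_j$, these two cases require

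$$\min_{i\le j}\,[F_i+p_t(r_j-r_i)]\qquad\text{and}\qquad\min_{i\ge j}\,[F_i+p_t(C-(r_i-r_j))].$$

The terms with $i=j$ are evaluated directly. By (1) applied to $-p_t$, the function $w(i,j)=p_t(r_j-r_i)$ satisfies the condition of [6]. The second minimum has the same form after the order is reversed, because $x\mapsto p_t(C-x)$ is concave. □

**Theorem 1** *With constant capacity, concave production costs and piecewise linear convex holding costs (Model 1), the problem can be solved in $O(TB\alpha(B)+B\log B)$ time.*

**Proof.** The states at time $t$ are the points of the domain of $H_t$ whose residues were listed in Phase 2. Put $F_0(0)=0$ and $F_t(X)=H_t(X)+G(X)$, where $G$ is obtained from $F_{t-1}$ by Lemma 6. By Lemmas 2 and 3, $F_T(D_T)$ is the optimal value, and the stored minimizers give an optimal plan. Each of the $T$ steps takes $O(B\alpha(B))$ time. Adding Phases 1 and 2 gives the bound. □

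**Theorem 2** *With constant capacity and piecewise linear concave production costs, the problem can be solved*

*(a) in $O(T^2B+P^2T\log(PB))$ time for piecewise quadratic convex holding costs (Model 2);*

*(b) in $O(P^2T^2\log(PC))$ time for arbitrary convex holding costs and integral quantities (Model 3).*

**Proof.** We assign values to the candidates in order of their starting time $s$. For $s=0$ the value of a candidate is its cost.

For $s\ge1$, let $F(Y)$ be the least value of a candidate that ends at time $s-1$ in the point $Y$. These values are already known. A candidate that starts at time $s$ in the point $X$ receives its cost plus $G(X)$, computed by Lemma 6 for period $s$.

Every finite value of a candidate ending at time $T$ is the cost of a feasible plan. By Lemmas 2 and 5, the least of these values is optimal. The plan is recovered from the stored minimizers and pattern pointers.

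Each candidate takes part in at most two applications of Lemma 6. Including the sorting of residues, Phase 3 takes $O(P^2T\log P)$ time. Adding the bounds of Sections 4.1 and 4.2 proves both statements. □

For set-up plus linear production costs, part (a) gives $O(T^3\log T)$ when $B=O(T)$, and part (b) gives $O(T^4\log(TC))$.

## 5 Lower bounds

We now count evaluations of the cost functions that are not given explicitly. Suppose that a base instance has optimal value $0$ and has $m$ variants with negative optimal value. Suppose also that each variant changes the answers to a set of evaluations, and that these sets are disjoint.

An algorithm behaves identically on the base instance and on a variant until it makes an evaluation from the corresponding set. If it is correct with probability at least $2/3$, it must make such an evaluation on the base instance with probability at least $1/3$. It therefore makes at least $m/3$ evaluations in expectation. The bounds below thus hold for deterministic and randomized algorithms alike.

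**Theorem 3** *Model 1 requires $\Omega(TB)$ evaluations in the worst case. If quantities are integral, and the concave production costs and convex holding costs can only be evaluated, then $\Omega(TC)$ evaluations are required.*

**Proof.** Let $C\ge2$ be an integer. For $t<T$ put $d_t=0$, $J_t=[0,C]$ and $p_t(x)=-x^2$. Put $d_T=C$ and $p_T=0$. Let $h_{T-1}$ interpolate $I^2$ linearly between the integers, and let the other holding costs be zero. Every plan costs at least $(\sum_{t<T}x_t)^2-\sum_{t<T}x_t^2\ge0$, and $0$ is attained.

For $t<T$ and odd $j<C$, form a variant by replacing $p_t$ on $[j-1,j+1]$ by its chord. This preserves concavity, and the plan with $x_t=j$ and $x_T=C-j$ now costs $-1$. There are $(T-1)\lfloor C/2\rfloor$ variants, and they change disjoint sets of evaluations. The argument applies to real and to integral quantities. For $C\ge T$ we have $B=\Theta(C)$. □

**Theorem 4** *For all integers $k\ge n\ge2$ there are instances of Model 3 with $T=O(n)$, $P=O(k)$ and $C=nk^2$ that require $\Omega(n^2k^2)$ evaluations of holding costs. For set-up plus linear production costs, $\Omega(T^4)$ evaluations are required, even if $C=O(T^3)$.*

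**Proof.** Let $S=\{0,\dots,C-1\}$. We construct an instance with $n$ test periods, such that every inventory $z\in S$ is carried through them by some optimal plan.

Consider a function $\varphi$ on an initial segment of the nonnegative integers. Call $i$ a *kink* if

$$\kappa_i=2\varphi(i)-\varphi(i-1)-\varphi(i+1)>0 .$$

Put $\varphi^\cap(r)=\sum_i\kappa_i\min\{r,i\}$, where the sum is over the kinks, and put $\varphi^\cup=\varphi-\varphi^\cap$. Then $\varphi^\cup$ is convex. The function $\varphi^\cap$ is concave on $[0,\infty)$, vanishes at $0$, and has one more piece than $\varphi$ has kinks.

*Building blocks.* Unless stated otherwise, a period has zero demand, zero holding cost and $J_t=[0,C-1]$.

A *rigid period with price* $\gamma\ge0$ has $p_t(x)=\gamma+M(C-x)$ for $x>0$. This is a set-up plus linear cost, and fractional production costs at least $M$. We choose $M$ last, so large that every plan with fractional production in a rigid period has positive cost. Such plans can then be disregarded.

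A *charge block* for $\varphi:S\to\mathbb R$ leaves the entering inventory $r\in S$ unchanged and has minimum cost $\varphi(r)$. It starts with a rigid period with price $0$ and holding cost $\varphi^\cup$, in which the inventory bound prevents production. Two periods follow for each kink $i$:

- a rigid period with price $0$, inventory range $[0,2C-1]$ and holding cost $\kappa_i\max\{0,I-C\}$;
- a rigid period with price $\kappa_i i$ and demand $C$.

Exactly one of the two must produce. The alternatives cost $\kappa_ir$ and $\kappa_ii$, so the pair contributes $\kappa_i\min\{r,i\}$, as required.

Let $\psi$ be continuous, piecewise linear and concave, with $\psi(0)=0$. A *move block* for $\psi$ raises the inventory within $S$ by any amount $v\ge0$, at minimum cost $\psi(v)$. It can be a single period with production cost $\psi$. Alternatively, it can have one set-up plus linear period for each line of $\psi$. The two versions are equivalent: set-up costs are nonnegative, so production can be concentrated in the used period with the smallest slope.

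*The instance.* We concatenate:

1. a move block with zero cost, ending with inventory $a$, and a charge block for $\varphi_1$;
2. a move block for $\psi_1$, ending with inventory $y$, and a charge block for $\varphi_2$;
3. a move block for $\psi_2$, ending with inventory $z$, and a charge block for $\varphi_3$;
4. $n$ rigid *test periods*, each with price $0$ and holding cost $I^2/n$;
5. a move block for $\psi_3$, ending with inventory $b$, and a charge block for $\varphi_4$;
6. a last period with demand $C$, zero costs and $J_T=\{0\}$.

All values $a\le y\le z\le b$ in $S$ are possible. For given values the minimum cost is

$$\Psi=\varphi_1(a)+\psi_1(y-a)+\varphi_2(y)+\psi_2(z-y)+\varphi_3(z)+z^2+\psi_3(b-z)+\varphi_4(b).$$

Let $w=k^2$ and write $\bar r=r\bmod w$. Let $[\,\cdot\,]$ be $1$ if the enclosed condition holds and $0$ otherwise. Define $\eta$ and $\zeta$ on $\{0,\dots,w-1\}$ by

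$$\eta(u)=w^2\bigl([k\nmid u]-\lfloor u/k\rfloor\bigr),\qquad \zeta(w-1-u)=w^2\lfloor u/k\rfloor+(u\bmod k)^2-u^2 .$$

The second differences of both right-hand sides vanish unless $u\equiv-1,0,1\pmod k$. So $\eta$ and $\zeta$ have $O(k)$ kinks. Put

$$\psi_1=\eta^\cap,\qquad\psi_2(v)=\min_{j\in\{0,\dots,k-1\}}(j^2-2jv),\qquad\psi_3=\zeta^\cap .$$

These functions have $O(k)$ pieces. Moreover, $\psi_2(v)\ge-v^2$, with equality for $v=0,\dots,k-1$. With a constant $\Lambda$ to be chosen below, put

$$\varphi_1(a)=\Lambda\bigl([\bar a\ne0]-\lfloor a/w\rfloor\bigr),\qquad\varphi_2(y)=\eta^\cup(\bar y),$$

$$\varphi_3(z)=\zeta^\cup(w-1-\bar z)+\bar z^{\,2}-z^2,\qquad\varphi_4(b)=\Lambda\bigl([\bar b\ne w-1]+\lfloor b/w\rfloor\bigr).$$

The term $\bar z^{\,2}-z^2$ is linear on each set $\{jw,\dots,jw+w-1\}$. Hence all kinks of the $\varphi_i$ lie within distance two of a multiple of $w$, and there are $O(n)$ of them.

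With single-period move blocks we get $T=O(n)$ and $P=O(k)$. For $k=n$ we may use the other version of the move blocks. Then all production costs are set-up plus linear, and $T=\Theta(n)$.

*The optimal plans.* The sum $\varphi_1(a)+\varphi_4(b)$ is zero if $\bar a=0$ and $b=a+w-1$. In all other cases it is at least $\Lambda$, and we choose $\Lambda$ so large that $\Psi>0$ in those cases.

So let $\bar a=0$ and $b=a+w-1$. Then $y-a=\bar y$, $b-z=w-1-\bar z$ and $\bar y\le\bar z$. Consequently

$$\Psi=w^2\bigl([k\nmid\bar y]+\lfloor\bar z/k\rfloor-\lfloor\bar y/k\rfloor\bigr)+(\bar z\bmod k)^2+\psi_2(\bar z-\bar y).$$

If $\bar y=k\lfloor\bar z/k\rfloor$, then $\Psi=0$. Otherwise the first term is at least $w^2$ and the last exceeds $-w^2$, so $\Psi>0$. The optimal value is therefore $0$, and it is attained for every $z\in S$.

*The variants.* Choose a test period and a point $z\in S$, and lower the holding cost of that period at $z$ by $1/n$. Its second differences were $2/n$, so it remains convex. The optimal value becomes negative. This gives $nC=n^2k^2$ variants, each of which changes a different single evaluation. □

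## 6 Concluding remarks

Linear holding costs are not needed to solve the constant capacity problem efficiently. Convexity confines an optimal plan to five levels per period, and it makes the best pattern of full production periods monotone in the residue. With piecewise linear production costs, these two facts replace the fractional production property and leave $O(P^2T)$ candidate runs.

Theorems 3 and 4 show that the bounds for Models 1 and 3 cannot be improved by more than logarithmic factors, as long as the unrestricted cost functions can only be evaluated. They do not apply to explicitly given costs. In particular, we do not know whether set-up plus linear production costs with convex quadratic holding costs admit a subcubic algorithm.
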